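# ON THE RESTORATION OF MULTIVARIATE DISTRIBUTIONS AND ZONOIDS INSCRIBED IN A SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-function measures the quality of a partition in least-squares clustering. We restore a distribution on $\mathbb R^m$ with a finite, known mean from the R-values of its half-space partitions, by an explicit formula with a sharp, dimension-free stability bound. If a cutting hyperplane carries mass, that mass is to be divided in the least favourable way. We then study the distributions for which every nontrivial half-space partition is optimal. They correspond to zonoids whose extreme points lie on a sphere. We prove that an irreducible zonoid of this kind, of dimension $d\ge3$, is a polytope, a ball, or a ball cut by a symmetric slab, and that the last case occurs exactly for $d=3,4$. This reduces the classification to finitely supported distributions. Among these we determine all that have equal masses.

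**Key words:** R-function, optimal partitions, eikonal equation, inscribed zonoid, Student distribution.

## 1. PRELIMINARIES

Throughout, $X$ is a random vector in $\mathbb R^m$ with law $P$ and $E\|X\|<\infty$.

**Definition 1.1** (see [1]). *The R-function of $P$ assigns to a Borel partition $\{S,S^c\}$ the number*

$$R(S,P)=P(S)\,\|E(X|S)\|^2+P(S^c)\,\|E(X|S^c)\|^2, \tag{1.1}$$

*where a cell of probability zero is omitted. A partition maximizing (1.1) is called optimal.*

When the second moment is finite, $E\|X\|^2-R(S,P)$ is the quadratic loss of the partition. As in [1], the mean is regarded as known. Centring lowers (1.1) by $\|EX\|^2$, so **all distributions below have mean zero**.

Lember [1] posed the problem of restoring $P$ from its R-function and studied it for $m=1$. He obtained uniqueness among continuous laws and noted that it fails for discrete ones. He reduced the restoration to a differential equation, whose general solution was left open. He also found a continuous law with a constant R-function, namely Student's law with two degrees of freedom, and samples with the same property.

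The later work known to us concerns the direct problem of finding the shape and the maxima of $R$ (see [2] and its references). Liu and Pagès [3] characterize a law by its quantization error as a function of the *centres*. The mean squared error for given centres is linear in $P$, whereas (1.1) is nonlinear and does not reveal the centres.

A *randomized partition* is a Borel function $f:\mathbb R^m\to[-1,1]$. The point $x$ is put in the first cell with probability $(1+f(x))/2$, and (1.1) keeps its meaning.

**Definition 1.2.** *For $\xi=(u,t)\in\mathbb R^m\times\mathbb R$, the lower R-function $R_*(\xi,P)$ is the least R-value of a randomized partition satisfying $f(x)=\operatorname{sgn}(\langle u,x\rangle+t)$ whenever $\langle u,x\rangle+t\ne0$.*

If the hyperplane $\langle u,x\rangle+t=0$ has no mass, this is the ordinary R-value of the half-space partition.

In Section 3 we restore every $P$ from $R_*$. Sections 4–6 concern the laws whose ordinary R-function is constant on nontrivial half-spaces. Their description rests on a classification of inscribed zonoids, Theorem 4.1.

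Inscribed zonotopes, the polytopal case, were studied by Winter [4] and by Manecke and Sanyal [5]. The latter conjecture that, from dimension three on, their combinatorial types come from restrictions of reflection arrangements. We do not settle that conjecture. We determine all irreducible inscribed zonoids that are not polytopes, and all inscribed zonotopes that correspond to samples of distinct points.

## 2. THE SPACE $\mathbb R^{m+1}$

We recall some standard facts (see [6], in particular Section 3.5). A *direction* in $\mathbb R^d$ is a unit vector taken up to sign. A *zonoid* is a compact convex set $Z$ with support function

$$h(\xi)=\int|\langle\xi,z\rangle|\,d\mu(z),$$

where $\mu$ is a finite measure on directions. This *generating measure* is unique. Its support $K$ is finite exactly when $Z$ is a polytope, called a *zonotope*. In dimension two, every origin-symmetric convex body is a zonoid, and $\mu$ is proportional to the distribution of the tangent direction under arc length.

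For a linear subspace $V$, let $Z_V$ be the zonoid generated by $\mu|_V$. We call $V$ *charged* if $\mu(V)>0$. The face of $Z$ with outer normal $\xi$ is

$$F(\xi)=c(\xi)+Z_{\xi^\perp},\qquad c(\xi)=\int \operatorname{sgn}\langle\xi,z\rangle\, z\,d\mu(z). \tag{2.1}$$

It is the subdifferential of $h$ at $\xi$. The graph of $F$ is closed, and the directional derivative of $h$ is $h'(\xi;\eta)=\max_{w\in F(\xi)}\langle w,\eta\rangle$.

Now put $d=m+1$, $\hat x=(x,1)$ and $e=(0,1)$.

**Definition 2.1.** *The zonoid of $P$ is $Z=\{Ef(X)\hat X:\ |f|\le1\}$.*

This is a centred version of the lift zonoid of Koshevoy and Mosler [7]. Its generating measure is the image of $\|\hat x\|\,dP(x)$ under $x\mapsto\hat x/\|\hat x\|$, and

$$h(u,t)=E|\langle u,X\rangle+t|\ \ge |t|.$$

The function $h$ determines $P$ by the Cramér–Wold theorem, since

$$P(\langle u,X\rangle+t\ge0)=\tfrac12\bigl(1+\partial_t^+h(u,t)\bigr). \tag{2.2}$$

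If $Ef(X)\hat X=(b,s)$, the two cells have probabilities $(1\pm s)/2$ and means $\pm b/(1\pm s)$. The R-value of $f$ is therefore

$$\rho(b,s)=\frac{\|b\|^2}{1-s^2}. \tag{2.3}$$

The only points of $Z$ with $|s|=1$ are $\pm e$, and there $\rho=0$. Thus $\rho$ is lower semicontinuous on $Z$, and

$$R_*(\xi)=\min_{w\in F(\xi)}\rho(w). \tag{2.4}$$

Since the graph of $F$ is closed, $R_*$ is lower semicontinuous too.

## 3. RESTORING A DISTRIBUTION BY THE R-FUNCTION

For a Lipschitz curve $\gamma(\tau)=(u(\tau),t(\tau))$ in $\mathbb R^{m+1}$ put

$$\ell(\gamma)=\int\sqrt{R_*(\gamma)\,\|\dot u\|^2+\dot t^{\,2}}\;d\tau .$$

**Theorem 3.1.** *For every $P$ with mean zero and every $(u,t)$,*

$$E|\langle u,X\rangle+t|=\min\{\ell(\gamma):\ \gamma\text{ joins }0\text{ and }(u,t)\}. \tag{3.1}$$

*Hence $R_*$ determines $P$. In particular, among the laws with mean zero that give no mass to hyperplanes, each is determined by its ordinary R-function on half-spaces.*

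*Proof. The lower bound.* Let $\gamma$ and $h\circ\gamma$ be differentiable at $\tau$, and let $w=(b,s)$ attain (2.4) at $\gamma(\tau)$. The nonnegative function $h(\gamma)-\langle w,\gamma\rangle$ vanishes at $\tau$, so its derivative vanishes there. Therefore

$$|(h\circ\gamma)'|=|\langle b,\dot u\rangle+s\dot t|\le\sqrt{1-s^2}\sqrt{R_*}\,\|\dot u\|+|s||\dot t|\le\sqrt{R_*\|\dot u\|^2+\dot t^{\,2}}.$$

Integration gives $\ell(\gamma)\ge h(u,t)$.

*A reduction.* Let $L$ be the linear span of the support of $P$. Both $h$ and $R_*$ are invariant under translations by $L^\perp\times\{0\}$, and curves within that subspace have length zero. For the upper bound we may thus assume $L=\mathbb R^m$. Then $h(\xi)\ge c_0\|\xi\|$ for some $c_0>0$. Put $C=1+2/c_0$.

*A direction of descent.* We claim that for each $\xi\ne0$ there is $\eta=(\eta_u,\eta_t)$ with

$$\|\eta\|\le C,\qquad h'(\xi;\eta)=-1,\qquad R_*(\xi)\|\eta_u\|^2+\eta_t^2=1. \tag{3.2}$$

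Let $w=(b,s)$ attain (2.4). If $|s|=1$, then $R_*(\xi)=0$ and $h(\xi)=|t|$, and we take $\eta=-\xi/h(\xi)$.

Let $|s|<1$. The open double cone $\{\|b\|/c_0+|s|<1\}$ lies in $Z$, and $w$ is a boundary point of $Z$. So $\|b\|\ge c_0(1-|s|)>0$. Take

$$\eta=-\bigl(b/\rho(w),\,s\bigr).$$

Then $\|\eta_u\|=(1-s^2)/\|b\|\le2/c_0$, the last equality in (3.2) holds, and $\langle\eta,w\rangle=-1$. By (2.3), $-\eta$ is a positive multiple of $\nabla\rho(w)$. As $w$ minimizes $\rho$ on the convex set $F(\xi)$, it maximizes $\langle\eta,\cdot\rangle$ there. This proves (3.2).

*Construction of a curve.* Fix $\xi$. Choose continuous functions $0\le g_n\uparrow R_*$, and define $\ell_n$ like $\ell$, with $g_n$ in place of $R_*$. The integrand of $\ell_n$ is continuous, and convex in the velocity. So $\ell_n$ is lower semicontinuous under uniform convergence of $C$-Lipschitz curves.

Consider the $C$-Lipschitz curves $\gamma:[0,T]\to\mathbb R^{m+1}$ with $\gamma(0)=\xi$ and

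$$\max\{T,\ell_n(\gamma)\}\le(1+1/n)\bigl(h(\xi)-h(\gamma(T))\bigr). \tag{3.3}$$

The trivial curve is one of them, and always $T\le2h(\xi)$. Extend the curves by constants to $[0,2h(\xi)]$. By the Arzelà–Ascoli theorem one of them, $\gamma_n$, minimizes the value of $h$ at the endpoint.

Suppose this endpoint is not $0$. Continue $\gamma_n$ for a short time $\delta$ with the velocity given by (3.2). Then $h$ falls by $\delta+o(\delta)$, while $T$ and $\ell_n$ grow by at most $\delta+o(\delta)$. So (3.3) is preserved, which contradicts minimality. Hence $\gamma_n$ ends at $0$.

A subsequence of $(\gamma_n)$ converges uniformly to a curve $\gamma$ from $\xi$ to $0$. Along it, for each $k$,

$$\ell_k(\gamma)\le\liminf_n\ell_k(\gamma_n)\le\liminf_n\ell_n(\gamma_n)\le h(\xi).$$

Monotone convergence gives $\ell(\gamma)\le h(\xi)$. The remaining assertions follow from (2.2). □

For $m=1$ we have $\int_{-\infty}^tP(X\le x)\,dx=(t+h(-1,t))/2$, so (3.1) gives the required solution of equation (3.2) of [1].

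When hyperplanes have no mass, (2.3) is the eikonal equation $\|\nabla_uh\|^2=R_*(1-h_t^2)$. Representing solutions of eikonal equations by distances is classical [8]. The minimum in (2.4) is what keeps the representation valid where $h$ is not differentiable. The next proof adapts the scaling argument used for such equations (cf. [9]).

**Theorem 3.2.** *Let $X\sim P$ and $Y\sim Q$ have mean zero, and let $\varepsilon\ge0$. If $R_*(\cdot,Q)\le R_*(\cdot,P)+\varepsilon^2$, then $h_Q(u,t)\le h_P(u,t)+\varepsilon\|u\|$. Consequently,*

$$\sup_{\|u\|=1,\ t}\Bigl|E|\langle u,X\rangle+t|-E|\langle u,Y\rangle+t|\Bigr|^2\le\sup_\xi|R_*(\xi,P)-R_*(\xi,Q)|. \tag{3.4}$$

*Proof.* We may assume $\varepsilon>0$. The function $g=h_P+\varepsilon\|u\|$ is positive away from the origin. Suppose that $\lambda=\max h_Q/g>1$, and let the maximum be attained at $\xi=(u,t)$. Then $u\ne0$.

Let $w=(b',s')$ attain (2.4) for $Q$ at $\xi$. We have $\langle w,\cdot\rangle\le h_Q\le\lambda g$, with equality at $\xi$. So $w/\lambda$ is a subgradient of $g$ at $\xi$, that is,

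$$b'=\lambda(b+\varepsilon u/\|u\|),\qquad s'=\lambda s,\qquad (b,s)\in F_P(\xi).$$

Here $\langle b,u\rangle=h_P(\xi)-st\ge0$, whence $\|b'\|^2>\|b\|^2+\varepsilon^2$. In particular $b'\ne0$, so $|s|\le|s'|<1$. It follows that

$$R_*(\xi,Q)=\rho(w)>\rho(b,s)+\varepsilon^2\ge R_*(\xi,P)+\varepsilon^2,$$

a contradiction. □

Equality holds in (3.4) for $P=\delta_0$ and $Q=(\delta_a+\delta_{-a})/2$.

## 4. ZONOIDS INSCRIBED IN A SPHERE

In this section $Z$ is any zonoid in $\mathbb R^d$. A *plane* is a two-dimensional linear subspace, and $\pi_z$ is the orthogonal projection onto $z^\perp$. The generating measure of $\pi_zZ$ is the image of $\|\pi_zy\|\,d\mu(y)$ under $y\mapsto\pi_zy/\|\pi_zy\|$.

**Definition 4.1.** *The zonoid $Z$ is inscribed if all its extreme points have the same norm, called its radius. It is reducible if $\mu$ is concentrated on $U\cup V$ for two charged subspaces with $U\cap V=\{0\}$. A truncated ball is a dilate of*

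$$T_\kappa=\{w:\ \|w\|\le1,\ |\langle w,\nu\rangle|\le\kappa\},\qquad \|\nu\|=1,\quad 0<\kappa<1.$$

**Theorem 4.1.** *The inscribed zonoids are the orthogonal sums of irreducible inscribed zonoids. An irreducible inscribed zonoid of dimension $d\ge3$ is a zonotope, a ball, or a truncated ball. For $d\ge 3$ and every $\kappa\in(0,1)$, the body $T_\kappa$ is a zonoid if and only if $d\le4$.*

In dimension two, the inscribed zonoids are the convex hulls of closed symmetric subsets of a circle.

The proof uses five lemmas. For zonotopes, parts (a) and (c) of the first are known [4, 5].

**Lemma 4.1.** *Let $Z$ be inscribed with radius one.*

(a) *Every $Z_V$ is inscribed. If $\mu$ is concentrated on $U\cup V$ and $U\cap V=\{0\}$, then $Z_U\perp Z_V$. In particular, if the mass of a plane consists of exactly two atoms, these atoms are orthogonal.*

(b) *If $z\in K$ and $v\in F(\xi)$, then $\langle\xi,z\rangle\langle v,z\rangle\ge0$. If moreover $\xi\perp z$ and $F(\xi)=\{v\}$, then $v\perp z$.*

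(c) *For $z\in K$, the zonoid $\pi_zZ$ is inscribed with radius $\sqrt{1-\mu\{z\}^2}$.*

(d) *If no hyperplane is charged, $Z$ is the unit ball.*

*Proof.* (a) If $v$ is extreme in $Z_{\xi^\perp}$, then $c(\xi)\pm v$ are extreme in $Z$. Hence $v\perp c(\xi)$ and $\|v\|^2=1-\|c(\xi)\|^2$. Iteration gives the first assertion. For the second, let $v$ and $v'$ be extreme in $Z_U$ and $Z_V$. Then $v\pm v'$ are extreme in the direct sum $Z$, so $v\perp v'$.

(b) For the inequality it suffices to take $v$ extreme, so that $\|v\|=1$. Write $v=\int f(z)z\,d\mu$, where $|f|\le1$ and $f(z)=\operatorname{sgn}\langle\xi,z\rangle$ outside $\xi^\perp$. Since $Z$ lies in the unit ball,

$$1=\int f(z)\langle v,z\rangle\,d\mu\le\int|\langle v,z\rangle|\,d\mu=h(v)\le1.$$

Thus $f(z)\langle v,z\rangle\ge0$ almost everywhere. The required inequality holds almost everywhere, and by continuity on $K$. For the second assertion, apply the first at $\xi\pm\delta z$ and let $\delta\downarrow0$.

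(c) An exposed point of $\pi_zZ$ is the image of a face $c(\xi)+\mu\{z\}[-z,z]$ with $\xi\perp z$. We have $c(\xi)\perp z$, by the proof of (a) if $\mu\{z\}>0$, and by (b) otherwise. So the exposed point has the stated norm. Exposed points are dense among extreme points by Straszewicz's theorem.

(d) By (2.1), $h$ is differentiable away from the origin. At a minimum point $\xi$ of $h$ on the unit sphere, the exposed point $\nabla h(\xi)$ equals $h(\xi)\xi$. Hence the minimum is one. □

**Lemma 4.2.** *Let $Z$ be inscribed, of dimension $d\ge3$, and let $\mu$ have no atoms. If $Z_V$ is a $(d-1)$-dimensional ball for a hyperplane $V=\nu^\perp$, then $Z$ is a truncated ball.*

*Proof.* Normalize the radius and $\|\nu\|$ to one. All directions of $V$ belong to $K$. By Lemma 4.1(b), $\nabla h(\xi)\perp V\cap\xi^\perp$ wherever the gradient exists. So the Lipschitz function $h$ has almost everywhere zero derivative along each infinitesimal rotation fixing $\nu$. Therefore $Z$ is a body of revolution about $\nu$.

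If $\xi$ is not parallel to $\nu$, the face $F(\xi)$ lies in the span of $\xi$ and $\nu$, so it is a point or a segment. By (2.1), a segment would give an atom. Thus every boundary point of $Z$ lies on the unit sphere or in $F(\pm\nu)$.

Put $\kappa=h(\nu)$. Then $0<\kappa<1$, because $Z$ has dimension $d$ and $F(\nu)$ is not a point. We have $Z\subset T_\kappa$ and $\partial Z\subset\partial T_\kappa$, so $Z=T_\kappa$. □

The main step is the following.

**Lemma 4.3.** *If an irreducible inscribed zonoid of dimension three has an atom in its generating measure, then it is a zonotope.*

*Proof.* Let the radius be one.

*Step 1. An atom confines $K$ to countably many planes.* Let $a$ be an atom, and let $z\in K$ be another direction, with $\langle a,z\rangle>0$. Let $V=\nu^\perp$ be their plane. Choose $\eta\in V$ with $\langle\eta,a\rangle>0>\langle\eta,z\rangle$, and put $v=\int_V\operatorname{sgn}\langle\eta,y\rangle\,y\,d\mu(y)$.

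As $\delta\downarrow0$ we have $c(\nu\pm\delta\eta)\to c(\nu)\pm v$. Lemma 4.1(b) gives

$$\langle c(\nu)+v,z\rangle\le0\le\langle c(\nu)-v,z\rangle .$$

So $\langle v,z\rangle\le0$. Separating the contribution of $a$ to $v$, we obtain

$$\mu(V\setminus\{a\})\ge\mu\{a\}\,|\langle a,z\rangle|. \tag{4.1}$$

The sets $V\setminus\{a\}$ are disjoint for different planes through $a$. Hence:

(A) For every atom $a$ and $\varepsilon>0$, the set $\{z\in K:|\langle a,z\rangle|\ge\varepsilon\}$ lies in finitely many planes through $a$.

In particular, $K$ is covered by $a^\perp$ and countably many planes through $a$.

Now let $V$ be any plane. A plane through an atom outside $V$ meets $V$ in only one direction. So (A) implies:

(B) An atom outside $V$ is orthogonal to every accumulation point of $K\cap V$. If $K\cap V$ is uncountable, such an atom must be the normal of $V$.

*Step 2. A plane through an atom meets $K$ in a countable set.* Suppose that $V=\nu^\perp$, $\|\nu\|=1$, contains an atom $a$ and that $K\cap V$ is uncountable.

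By (A), if $z\in K\cap V$ is neither equal nor orthogonal to $a$, then all points of $K$ near $z$ lie in $V$. Such a $z$ therefore belongs to the support of $\mu|_V$. So $Z_V$ is two-dimensional. By the proof of Lemma 4.1(a),

$$F(\nu)=\kappa\nu+Z_V,\qquad \kappa^2+r^2=1,$$

where $\kappa=h(\nu)>0$ and $r>0$ is the radius of $Z_V$. Irreducibility gives $\mu\{\nu\}<\kappa$.

Call $z\in K\cap V$ *typical* if

- it is not an atom and is not orthogonal to $a$;
- it lies in no plane $U\ne V$ with $\dim Z_U=2$;
- it is a limit of points of $K\cap V$ from both sides.

Only countably many planes have $\dim Z_U=2$, because the pairs of directions spanning such a plane have positive $\mu\otimes\mu$ measure. Each of the three conditions thus excludes countably many points, and uncountably many points are typical.

Fix a typical $z$ and a unit vector $y\in V\cap z^\perp$. The planar body $D=\pi_zZ$ is inscribed in the unit circle. Its pairs of edges correspond to the charged planes through $z$. The plane $V$ gives the edges $\pm\kappa\nu+r[-y,y]$. The mass of any other charged plane through $z$ is a single atom outside $V$, which is $\nu$ by (B). It gives edges parallel to $\nu$, of length $2\mu\{\nu\}<2\kappa$.

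Consequently, $\partial D$ contains a circular arc ending at $v=\kappa\nu+ry$. Since $v\in D$ has norm one and $Z$ lies in the unit ball, $v\in Z$. Hence $v\in F(\nu)$.

The tangent $\tau=r\nu-\kappa y$ of this arc at $v$ belongs to the support of the generating measure of $D$. It is therefore a limit of the directions of $\pi_zz_j$ for some $z_j\in K$. As $\tau\notin V$, eventually $z_j\notin V$, so the $z_j$ stay away from $z$. Passing to a subsequence, we find that $K$ contains the direction of $\tau+\beta z$ for some real $\beta$.

We show that $\beta=0$. Since $\langle\nu,\tau+\beta z\rangle=r>0$, Lemma 4.1(b) gives $\langle w,\tau+\beta z\rangle\ge0$ for all $w\in F(\nu)$. Equality holds at $w=v$. So both $\kappa y-\beta z$ and $y$ are outer normals of $Z_V$ at $ry$. The support function of $Z_V$ is additive on these two vectors, which means that

$$\langle y,\cdot\rangle\,\langle\kappa y-\beta z,\cdot\rangle\ge0\quad\text{on the support of }\mu|_V .$$

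This support contains the directions of $z+\delta y$ for arbitrarily small $\delta$ of either sign. Thus $\delta(\kappa\delta-\beta)\ge0$ for these $\delta$, and $\beta=0$.

We have shown that $r\nu-\kappa y\in K$ for uncountably many unit vectors $y\in V$. These points lie on a circle which is not a great circle, so every plane contains at most two of them. This contradicts Step 1.

*Step 3. Conclusion.* Fix an atom $a$. By Steps 1 and 2, $K\setminus a^\perp$ is countable. If $K\cap a^\perp$ were uncountable, (B) would show that $\mu$ is concentrated on $a^\perp\cup\{a\}$, and $Z$ would be reducible. So $K$ is countable and $\mu$ is purely atomic.

Suppose there are infinitely many atoms, and take distinct atoms $a_j\to z$, none orthogonal to $z$. By (A) applied to $a_1$, we may assume that they lie in one plane $V$. By (B), all atoms outside $V$ lie in $z^\perp$.

Let $a'$ be such an atom. The plane through $a'$ and $a_j$ meets $V$ only in $a_j$ and meets $z^\perp$ only in $a'$. By Lemma 4.1(a), $a'\perp a_j$ for all $j$. Thus $a'$ is the normal of $V$, and $Z$ is reducible, a contradiction. □

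**Lemma 4.4.** *If a zonoid $Z$ is irreducible and of dimension $d\ge3$, then $\pi_zZ$ is irreducible for all but finitely many directions $z$.*

*Proof.* Choose a basis in $K$. For each division of this basis into two nonempty parts, add a point of $K$ lying in neither of their spans. We obtain a finite set $K_0\subset K$ that is not covered by two complementary nonzero subspaces.

If $\pi_zZ$ is reducible, then $K_0=A\cup B$, where the spans of $A$ and $B$ are proper subspaces whose intersection lies in $\mathbb Rz$. By the choice of $K_0$, the intersection equals $\mathbb Rz$. There are only finitely many pairs $A,B$. □

Dimension thresholds like the next one were found for other bodies of revolution by Lonke [10].

**Lemma 4.5.** *The body $T_\kappa$ is a zonoid for $d=3,4$, and is not a zonoid for $d\ge5$.*

*Proof.* Projection along a direction orthogonal to $\nu$ gives the truncated ball of one dimension less. So it suffices to consider $d=4$ and $d=5$. Let $\nu$ be the last coordinate vector, and put $r=\sqrt{1-\kappa^2}$ and $\theta_0=\kappa/r$.

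Let $d=4$ and $\xi=(\xi',\theta)$ with $\|\xi'\|=1$. The support function of $T_\kappa$ at $\xi$ is the $C^1$ function

$$\varphi(\theta)=\begin{cases}\sqrt{1+\theta^2},&|\theta|\le\theta_0,\\ r+\kappa|\theta|,&|\theta|\ge\theta_0.\end{cases}$$

Let $\omega$ be uniform on $S^2$, so that $\langle\xi',\omega\rangle$ is uniform on $[-1,1]$. For $\alpha>0$, the function $k_\alpha(\theta)=E|\langle\xi,(\alpha\omega,1)\rangle|$ has second derivative $\alpha^{-1}1_{\{|\theta|<\alpha\}}$ and equals $|\theta|$ for $|\theta|\ge\alpha$. On $(0,\theta_0]$ define the measure

$$d\chi(\alpha)=3\alpha^2(1+\alpha^2)^{-5/2}\,d\alpha+\kappa r^2\,\delta_{\theta_0}.$$

Its total mass is $\kappa^3+\kappa r^2=\kappa$. Both $\varphi$ and $r+\int k_\alpha\,d\chi$ have second derivative $(1+\theta^2)^{-3/2}1_{\{|\theta|<\theta_0\}}$, and they agree for large $\theta$. Hence they coincide, and by homogeneity

$$h(\xi)=2r\,E|\langle\xi,(\omega,0)\rangle|+\int E|\langle\xi,(\alpha\omega,1)\rangle|\,d\chi(\alpha). \tag{4.2}$$

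So $T_\kappa$ is a zonoid. Its generating measure gives positive mass to the cone $\{(z',z_4):\|z'\|=\theta_0|z_4|\}$.

Suppose $T_\kappa$ were a zonoid for $d=5$. By uniqueness, its generating measure would be invariant under rotations fixing $\nu$. Project it along some $z\perp\nu$. On an orbit $\{(\alpha\omega,1):\omega\in S^3\}$ with $\alpha>0$, the quantity $\alpha\|\pi_z\omega\|$ has a continuous distribution. The axis and the equator are mapped to the axis and the equator. So the projected measure gives no mass to the above cone, contradicting (4.2) and uniqueness. □

*Proof of Theorem 4.1.* Orthogonal sums of inscribed zonoids are inscribed, and the decomposition follows from Lemma 4.1(a). The last assertion is Lemma 4.5.

By (2.1), a ball has no charged proper subspace. A truncated ball of dimension three or four has exactly one, the hyperplane $\nu^\perp$, and its measure is not concentrated there. So in dimensions at least three these bodies are irreducible, and their measures have no atoms and are not concentrated on finitely many planes.

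Let $Z$ be irreducible and inscribed, with $K$ infinite. We use induction on $d$.

If $d=3$, then $\mu$ has no atoms by Lemma 4.3. If no plane is charged, $Z$ is a ball. If a plane $V$ is charged, $Z_V$ is a disc by Lemma 4.1(a),(d), and Lemma 4.2 applies.

Let $d\ge4$, and let $K^\circ$ be the set of $z\in K$ for which $\pi_zZ$ is irreducible. By Lemma 4.4, $K\setminus K^\circ$ is finite. By Lemma 4.1(c) and induction, each $\pi_zZ$ with $z\in K^\circ$ is a zonotope, a ball or a truncated ball.

Suppose one of them is a zonotope. Then $K$ lies in finitely many planes, so all of them are zonotopes. Some plane $V$ contains infinitely many points of $K$. Projection along $z\notin V$ is injective on the directions of $V$, so $K^\circ\subset V$.

Hence $K\setminus V$ is a finite set of atoms, and $\mu|_V$ has infinite support. For $a\in K\setminus V$, the three-dimensional inscribed zonoid $Z_{V+\mathbb Ra}$ is reducible by Lemma 4.3. By Lemma 4.1(a), its measure lies on a plane and the normal of that plane. The plane must be $V$, so $a\perp V$. Thus $K\subset V\cup V^\perp$, contrary to irreducibility.

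So every $\pi_zZ$ with $z\in K^\circ$ is a ball or a truncated ball. In particular, $\mu$ has no atoms. If no hyperplane is charged, $Z$ is a ball. Otherwise take a minimal charged subspace $V$. Then $2\le\dim V<d$, and $Z_V$ is a ball in $V$ by Lemma 4.1(a),(d). We can therefore choose $z\in K^\circ\cap V$.

Now $\pi_zV$ is a charged proper subspace for $\pi_zZ$, so it has dimension $d-2$. Thus $V$ is a hyperplane, and Lemma 4.2 completes the proof. □

## 5. DISTRIBUTIONS WITH A CONSTANT R-FUNCTION

Passing to the span of the support, we assume that $P$ is not concentrated on a hyperplane.

**Definition 5.1.** *The law $P$ has a constant R-function if $R(H,P)$ takes the same value for all closed half-spaces with $0<P(H)<1$. It is irreducible if it is not concentrated on two affine subspaces whose dimensions add up to less than $m$.*

The constant is positive, and we scale $X$ so that it equals one. The law $P$ is irreducible exactly when its zonoid is.

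**Theorem 5.1.** *The law $P$ has the constant R-function one if and only if its zonoid is an orthogonal sum of inscribed zonotopes, inscribed planar zonoids, balls, and truncated balls of dimension three or four. Conversely, let such a sum have dimension $m+1$ and radius one, and rotate it so that it contains $e$. Then it is the zonoid of exactly one law.*

*Proof.* By (2.3), the condition on $P$ says that the points of $Z$ given by closed half-spaces have norm one. Together with $\pm e$, these points include all exposed points. Each of them is extreme, being the unique point of a face $F(\xi)$ with the largest last coordinate. Also $e$ is always extreme. So the condition holds exactly when $Z$ is inscribed, and Theorem 4.1 applies.

Conversely, let $Z$ be inscribed with radius one, and let $e\in Z$. Then $F(e)=\{e\}$, so $\mu(e^\perp)=0$ and $c(e)=e$. Write $z=(z',z_d)$. The image of $|z_d|\,d\mu(z)$ under $z\mapsto z'/z_d$ is then a probability law with mean zero and zonoid $Z$. It is unique by (2.2). □

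For these laws $Z$ lies in the unit ball, so $R(S,P)\le1$ for every Borel set $S$. Thus a constant R-function means precisely that every nontrivial half-space partition is optimal.

**Corollary 5.1.** *Let $m\ge2$, and let $P$ have the constant R-function one.*

(a) *If $P$ is irreducible and has infinite support, then either $P$ is the Student law with density proportional to $(1+\|x\|^2)^{-(m+2)/2}$, or $m\in\{2,3\}$ and its zonoid is a truncated ball.*

(b) *If $E\|X\|^2<\infty$, then $P$ is concentrated on a finite set and at most $(m+1)/2$ lines. If in addition $P$ is irreducible, its support is finite.*

*Proof.* For the ball, $\mu$ is uniform, and the construction in the last proof gives the stated density. This proves (a).

Suppose a summand is a ball or a truncated ball of dimension at least three. Then $\mu$ dominates a uniform measure on the directions of some subspace of dimension at least two. Hence $E\|\hat X\|^2=\int|z_d|^{-1}d\mu=\infty$. So in case (b) only zonotopes and planar summands occur, and each planar summand corresponds to a line in $\mathbb R^m$. □

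**Example 5.1.** Let $m=2$ or $3$, and take $T_\kappa$ with $|\langle e,\nu\rangle|<\kappa$. The corresponding law has no atoms, but gives positive mass to one hyperplane. The point $e$ has only one unit outer normal, so every half-space has probability strictly between zero and one. The R-function of this law therefore agrees with that of the Student law on all half-spaces. Hence, in the last sentence of Theorem 3.1, "no mass on hyperplanes" cannot be weakened to "no atoms".

## 6. SAMPLES WITH A CONSTANT R-FUNCTION

For $1\le j\le k$ put

$$\Delta_{j,k}=\sqrt{j(k-j)}-\sqrt{(j-1)(k-j+1)} .$$

For fixed $k$, these numbers form the one-dimensional sample of [1, Example 4.1]. We show that every multivariate sample of distinct points with a constant R-function is assembled from them.

**Theorem 6.1.** *Let $P$ be uniform on $n\ge2$ distinct points with mean zero. Then $P$ has the constant R-function one if and only if the points can be divided into groups such that*

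(i) *$\langle x,x'\rangle=-1$ for points of different groups;*

(ii) *a group of size $k$ consists of the points $p+\sqrt{n/k}\,\Delta_{j,k}\,v$, $1\le j\le k$, where $\|p\|^2=n/k-1$ and, if $k>1$, $v$ is a unit vector orthogonal to $p$.*

*Proof.* Replace each point $x$ by $\hat x/\sqrt n$, and let $\sigma(A)$ denote the sum of a set $A$ of these vectors. Call $A$ *separable* if it is cut from the sample by a half-space. By (1.1), the R-function is the constant one exactly when

$$\|\sigma(A)\|^2=|A|\quad\text{for all separable }A. \tag{6.1}$$

Since no partition then has R-value above one, (6.1) implies

$$\|\sigma(A)\|^2\le|A|\quad\text{for all }A. \tag{6.2}$$

Condition (i) says that different groups are orthogonal. Condition (ii) says that, in suitable orthonormal coordinates, the partial sums of a group are

$$\sigma_j=\bigl(j,\sqrt{j(k-j)}\bigr)/\sqrt k,\qquad 0\le j\le k. \tag{6.3}$$

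A half-space cuts an initial or a final segment from each group. Hence (i) and (ii) imply (6.1). Assume now (6.1).

*The convex hull.* Its vertices have norm one, and by (6.2) their pairwise inner products are nonpositive. They also lie in an open half-space, so they are linearly independent. Thus the hull is a simplex.

Let $A$ be the set of sample points in one of its faces. Subsets separable within that face are separable in the whole sample. For a vertex $a$ of the face, (6.1) applied to $A$, $\{a\}$ and $A\setminus\{a\}$ gives $\langle a,\sigma(A)\rangle=1$. If $G$ is the Gram matrix of the vertices of the face, it follows that

$$|A|=\|\sigma(A)\|^2=\mathbf 1^{\mathsf T}G^{-1}\mathbf 1. \tag{6.4}$$

On an edge with $k$ sample points, the partial sums satisfy $\|\sigma_j\|^2=j$ and $\|\sigma_k-\sigma_j\|^2=k-j$, and they lie on one side of $\mathbb R\sigma_k$. So they have the form (6.3). The endpoints of the edge therefore have inner product $-(k-2)/k$.

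The points $0,\sigma_1,\sigma_2$ lie in this order on a semicircle of diameter $\sqrt k$. By the law of sines, the angle $\theta_k$ between the first two vectors of the edge satisfies $\sin\theta_k=\sqrt{2/k}$ and $\theta_k\le\pi/2$.

*Edges with at least three points are disjoint.* Suppose the edges $ab$, $ac$, $bc$ contain $k$, $l$, $j$ points respectively, with $k,l\ge3$. Let $y$ and $y'$ be the neighbours of $a$ on the first two edges. Applying (6.1) to $\{a\}$, $\{a,y\}$, $\{a,y'\}$, and (6.2) to $\{a,y,y'\}$, we get $\langle y,y'\rangle\le0$.

Let $\psi$ be the angle between $\pi_ab$ and $\pi_ac$. The last inequality reads $\cot\theta_k\cot\theta_l\le-\cos\psi$, and $-\cos\psi<1$ by linear independence. That is,

$$\frac{\sqrt{(k-2)(l-2)}}{2}\le\frac{kl(j-2)/j+(k-2)(l-2)}{4\sqrt{(k-1)(l-1)}}<1. \tag{6.5}$$

The first inequality fails for $j=2$. So $j\ge3$, and (6.5) holds at all three vertices. Its outer terms show that at least two of $j,k,l$ equal $3$. Relabel so that $j=k=3$. Then the first inequality gives $l-2\le(l-1)/2$, so $l=3$.

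Thus the boundary of the triangle carries only its vertices and the midpoints $y_1,y_2,y_3$ of its sides. The $y_i$ are mutually orthogonal, with $\|y_i\|^2=1/3$. By (6.4) the triangle contains nine points, and their sum is $3(a+b+c)$. So there are three interior points, whose centroid is the centre of the triangle.

Let $w=\sum w_iy_i$, with $\sum w_i=1$, be an interior sample point. The vertex opposite $y_1$ is $y_2+y_3-y_1$. Apply (6.2) to this vertex together with $y_2,y_3,w$. This gives $\frac23(2-3w_1)\le1$, so $w_1>0$. Likewise $w_2,w_3>0$.

Hence $\langle w,y_i\rangle\ne0$, and by Lemma 4.1(a) each of the three distinct lines $wy_i$ contains a third sample point. So each of these lines is a median or contains another interior point.

A point other than the centre lies on at most one median. It follows that the three interior points are not collinear, so none of them is the centre. The sides of their triangle therefore pass through $y_1,y_2,y_3$, one through each. The point $w^{(i)}$ opposite the side through $y_i$ lies on the median through $y_i$.

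The coordinates of $w^{(1)},w^{(2)},w^{(3)}$ are thus proportional to $(t_1,1,1)$, $(1,t_2,1)$, $(1,1,t_3)$, with $t_i>0$. The three collinearities give $t_1t_2=t_1t_3=t_2t_3=1$. So all $t_i=1$ and the interior points coincide, a contradiction.

*Conclusion.* Take as groups the edges with at least three points and the remaining single vertices. Vertices of different groups span an edge with two points, so they are orthogonal. The Gram matrix of all vertices is therefore block diagonal. By (6.4), $n$ equals the sum of the sizes of the groups, so there are no other points. □

Up to orthogonal transformations, the samples of size $n$ in Theorem 6.1 correspond to the partitions of $n$ with no part equal to $2$, since a group of size two is the same as two groups of size one. With $q_1$ parts equal to one and $q_2$ larger parts, the sample spans a space of dimension $q_1+2q_2-1$.

**Example 6.1.** The points in Theorem 6.1 must be distinct. Take an equilateral triangle with centre $0$ and circumradius $\sqrt8$. Put mass $1/9$ at each vertex and at each midpoint of a side, and mass $3/9$ at the centre.

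A nonempty set cut off by a half-plane missing the centre is a vertex, a vertex with one or both adjacent midpoints, or a whole side. The R-values of these sets are $8/8$, $14/14$, $18/18$ and $18/18$. So this law is irreducible, and every nontrivial half-plane partition is optimal for it.
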